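\documentclass[aps,pre,onecolumn,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Echo states and maximal memory time of lossy bosonic quantum reservoirs\\ with exponential photon-number tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The echo state property (ESP) and the fading memory property (FMP) of quantum reservoir computing (QRC) systems have been characterized in finite dimensions and for linear optical networks. This paper establishes them for a large class of nonlinear bosonic reservoirs, whose classical limits can be bistable. We consider finitely many modes, all of which lose photons at a rate $\gamma$. The main result is a forgetting bound that does not involve the Hamiltonian, which may be time dependent and of any strength. If loss is the only dissipation, two states whose photon-number distributions keep exponential tails beyond a level $E$ become nearly indistinguishable within a time $e^{O(E)}/\gamma$ for one mode, and $e^{O(E\ln E)}/\gamma$ for any fixed number of modes. An explicit oscillator shows that the first bound is optimal up to the constant in the exponent. The second one persists when fixed polynomial dissipators are added. It follows that such reservoirs have the ESP, among solutions of bounded mean photon number, and the FMP whenever the input set is compact and an exponential Lyapunov condition holds. This covers coherently driven Kerr and Bose--Hubbard networks for all interaction strengths and all bounded drives.
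\end{abstract}

\maketitle

\section{Introduction}

Quantum reservoir computing (QRC) processes a time series by feeding it into an open quantum system and training a readout on the response \cite{fujii}. Bosonic systems are attractive for this purpose, since a single oscillator already has an infinite-dimensional state space. Kerr oscillators and networks of coupled modes have been proposed as reservoirs \cite{govia,khan,dudas}, and a microwave cavity coupled to a qubit has been operated as one \cite{senanian}.

A reservoir defines an input/output map only if its state is determined by the input history. This requirement is the {\it echo state property} (ESP) \cite{jaeger}. The {\it fading memory property} (FMP) \cite{boyd} asks in addition that remote inputs have little influence. In finite dimensions, Chen and Nurdin \cite{chen} derived both properties from contractivity on traceless operators. Mart\'inez-Pe\~na and Ortega \cite{mpo} showed that contractivity in some norm is necessary and sufficient for compact input sets. They also proved that unital contractive channels give trivial filters, and listed the infinite-dimensional case as an open direction. The bosonic results that we know of concern linear networks, where the equations for the moments close \cite{nokkala,zhang}.

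For nonlinear networks, there are reasons to doubt that the ESP holds at all. The mean-field equation of a driven lossy Kerr oscillator can have two stable equilibria for the same constant input \cite{drummond}. The quantum relaxation time is then found to grow exponentially with the photon number \cite{casteels}, and cat qubits use a similar effect to store a bit \cite{mirrahimi,lescanne}. Moreover, unitary control can use non-unital noise as a refrigerator and correct errors with it \cite{benor}. Since the ESP concerns all input sequences, a proof has to exclude that some time-dependent Hamiltonian protects a bit forever.

Earlier rigorous work does not settle this point. For bosonic semigroups there are criteria for the existence of stationary states \cite{fagnola}, convergence theorems for engineered multiphoton dissipation \cite{azouit}, and moment and perturbation bounds \cite{gondolf}. Conditions for contractivity under arbitrary driving have been studied in finite dimensions \cite{wolff}. The closest result in spirit is that of Baumann, Stein, and Linnhoff-Popien \cite{baumann}, who bound the memory time of any qubit reservoir in terms of the image of the identity under its channel. Their argument needs a fixed layer of depolarizing noise at every step. Photon loss has no such component, as it maps coherent states to pure states, and here it acts at the same time as the Hamiltonian.

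This paper shows that no Hamiltonian can protect a bit forever, provided that all the modes are lossy and the photon-number tail stays exponential. It also determines how long the protection can last.
\begin{itemize}
\item Theorem \ref{th:main} bounds the forgetting time in terms of the loss rate $\gamma$, the number of modes, an exponential moment of the photon number, and a polynomial bound on the non-unitality of the dissipators. The Hamiltonian does not appear in the bound.
\item Theorem \ref{th:esp} deduces the contraction criterion of \cite{mpo}, the ESP, and the FMP for compact input sets under a Lyapunov condition. Corollary \ref{cor:kerr} verifies that condition for coherently driven networks with number-conserving interactions.
\item Theorem \ref{th:sharp} shows that, for one mode with loss as the only dissipation and exponential tails beyond $E$ photons, the longest memory time over all Hamiltonians is $e^{\Theta(E)}/\gamma$.
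\end{itemize}

The proof follows the eigenvalues of the difference of two states, which a Hamiltonian cannot change. The use of level sets to eliminate a transport term is borrowed from De Giorgi's method for diffusions with incompressible drift \cite{caffarelli}. Partial sums of eigenvalues were differentiated along the loss semigroup in \cite{depalma}, for a different purpose. The passage from Theorem \ref{th:main} to exponential forgetting follows the pattern of Harris' theorem \cite{hairer}.

The paper is organized in four further sections. Section \ref{sec:definitions} sets up the dynamics and the reservoir computing notions. Section \ref{sec:results} contains the results and their proofs. Section \ref{sec:discussion} discusses Fock-space truncations and the role of the hypotheses, and Section \ref{sec:conclusions} gives the conclusions.

\section{Definitions}\label{sec:definitions}

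\subsection{Quantum definitions}

Let $\mathcal H$ be the Fock space of $M$ modes, with annihilation operators $a_1,\dots,a_M$ and photon number $N=\sum_la_l^\dagger a_l$. Let $\Pi_n$ be the projection onto the states with at most $n$ photons. The operator, trace, and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_2$. A {\it mode operator} is a combination $b=\sum_l\zeta_la_l$ with $\sum_l|\zeta_l|^2=1$. Since $b^\dagger b\le N$ and these two operators commute,
\begin{equation}\label{eq:mode}
\|b^kv\|^2\le\langle v,N^kv\rangle,\qquad \|N^sbv\|\le\|N^{s+1/2}v\|\qquad(k\in\mathbb N,\ s\ge0).
\end{equation}

We fix $c>0$ for the whole paper and set $V=e^{cN}$. Let $\cT_V$ be the real Banach space of the operators $X=V^{-1/2}YV^{-1/2}$, with $Y$ Hermitian and of trace class, normed by
\[
\|X\|_V:=\|Y\|_1\ge\|X\|_1 .
\]
We have $\Pi_nX\Pi_n\to X$ in this norm, and $\|X\|_V=\tr(VX)$ when $X\ge0$. A state with $\tr(V\rho)\le e^{cE}$ has more than $E+k$ photons with probability at most $e^{-ck}$. This is what we mean by an {\it exponential tail beyond $E$}.

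Let $W$ be a function of $N$ that lies between two positive multiples of $V$, and let $\Phi$ be a positive map. Splitting $W^{1/2}XW^{1/2}$ into its positive and negative parts gives
\begin{equation}\label{eq:weight}
\tr(V\Phi X)\le\tr(WX)\ \text{ for all }X\ge0
\quad\Longrightarrow\quad
\|\Phi X\|_V\le\|W^{1/2}XW^{1/2}\|_1\ \text{ for all }X\in\cT_V .
\end{equation}

Let $\mathcal H_{\exp}$ be the union of the domains of $e^{sN}$, $s>0$. An operator $A$ on $\mathcal H_{\exp}$, with formal adjoint $A^\dagger$, is {\it tame} if $e^{sN}Ae^{-s'N}$ and $e^{sN}A^\dagger e^{-s'N}$ are bounded whenever $0\le s<s'$. Tame operators form an algebra. It contains all the polynomials in $a_l,a_l^\dagger$ and all the bounded operators that change $N$ by a bounded amount.

Write $\mathcal D[L]X=LXL^\dagger-\frac12\{L^\dagger L,X\}$. A {\it lossy generator} is a map
\begin{equation}\label{eq:generator}
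\cL X=-i[H,X]+\gamma\sum_{l=1}^M\mathcal D[a_l]X+\sum_r\mathcal D[L_r]X,\qquad\gamma>0,
\end{equation}
where $H=H^\dagger$ and the finitely many {\it additional jump operators} $L_r$ are tame. For $X\in\cT_V$, the operator $\cL X$ is of trace class and traceless. Tameness gives a constant $C_{\cL}$ such that
\begin{equation}\label{eq:tame}
\|V^{1/4}\cL X\|_1\le C_{\cL}\|X\|_V,\qquad \|\cL X\|_1\le C_{\cL}\|V^{1/4}XV^{1/4}\|_1 .
\end{equation}
The second bound implies that $\cL$ is trace-norm continuous on the bounded subsets of $\cT_V$, because $\|V^{1/4}(X-\Pi_nX\Pi_n)V^{1/4}\|_1\le2e^{-cn/4}\|X\|_V$.

The formal image of the identity measures how far $\cL$ is from being unital. Given $g\ge1$ and an integer $p\ge0$, we say that $\cL$ has {\it cooling bound} $(g,p)$ if
\begin{equation}\label{eq:cooling}
\cL(I):=\gamma M+\sum_r[L_r,L_r^\dagger]\le\gamma g\,(N+1)^p
\end{equation}
as quadratic forms on $\mathcal H_{\exp}$. This condition does not involve $H$. It holds with $(g,p)=(M,0)$ if there are no additional jump operators, or if they describe dephasing or thermal excitation. It holds for some $(g,p)$ whenever the $L_r$ are polynomials.

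A {\it trajectory} on $[0,t_1]$ is a bounded family $X_t\in\cT_V$ for which $[0,t_1]$ splits into finitely many intervals with the following two properties.
\begin{enumerate}
\item On each interval, $X_t$ is continuously differentiable in trace norm up to the endpoints and solves $\dot X_t=\cL_tX_t$. The $\cL_t$ are lossy generators with common $\gamma$, $g$, and $p$.
\item At each junction, $X_t$ is either continuous or is conjugated by an arbitrary unitary operator.
\end{enumerate}
No bound is placed on the size of the Hamiltonians or on the number of junctions.

\subsection{RC definitions}

Let $\cZ$ be a compact set of inputs in a Euclidean space. A {\it lossy bosonic reservoir} is a family $\cL_z$, $z\in\cZ$, of lossy generators with common $\gamma$, $g$, and $p$. We require $H(z)$ and $L_r(z)$ to be linear combinations of finitely many fixed tame operators, with coefficients continuous in $z$. The reservoir is {\it stable}, with constants $\mu>0$ and $E\ge0$, if
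\begin{equation}\label{eq:stable}
\tr(V\cL_z\rho)\le\mu\left(e^{cE}-\tr(V\rho)\right)
\end{equation}
for all $z\in\cZ$ and all the states $\rho$ supported in the range of some $\Pi_n$. This Lyapunov condition says that photons do not accumulate. It makes no comparison between different initial states.

Conditions of this kind are a standard route to well-posedness \cite{chebotarev,gondolf}. We include a proof in the form that we need.

\begin{proposition}\label{prop:existence}
For a stable reservoir and each $z\in\cZ$, there is a semigroup of quantum channels $\Phi^z_t$ such that $t\mapsto\Phi_t^zX$ is a trajectory with generator $\cL_z$ for every $X\in\cT_V$. For states $\rho\in\cT_V$,
\begin{equation}\label{eq:drift}
\tr(V\Phi^z_t\rho)\le e^{-\mu t}\tr(V\rho)+(1-e^{-\mu t})e^{cE}.
\end{equation}
The map $z\mapsto\Phi^z_tX$ is trace-norm continuous, uniformly for $X$ in bounded subsets of $\cT_V$.
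\end{proposition}

\begin{proof}
Write $\cL=\cL_z$, and set $\cL_nX=\Pi_n(\cL X)\Pi_n$ for $X=\Pi_nX\Pi_n$. This map has the form $GX+XG^\dagger+\sum_iJ_iXJ_i^\dagger$, so $e^{t\cL_n}$ is completely positive. Let $X\ge0$ and $W\in\{I,V\}$. Then $\tr(W\cL X)-\tr(W\cL_nX)$ is a sum of nonnegative terms $\tr((I-\Pi_n)WLXL^\dagger)$, one for each jump operator $L$. Hence $e^{t\cL_n}$ does not increase the trace, and it satisfies \eqref{eq:drift} by Gronwall's lemma. By \eqref{eq:weight}, its norm on $\cT_V$ is at most $e^{cE}$.

The first bound in \eqref{eq:tame} gives $\|\cL X-\cL_nX\|_1\le2C_{\cL}e^{-cn/4}\|X\|_V$. Duhamel's formula then yields, for $n'>n$ and $X=\Pi_nX\Pi_n$,
\begin{equation}\label{eq:duhamel}
\|e^{t\cL_{n'}}X-e^{t\cL_n}X\|_1\le2C_{\cL}\,t\,e^{cE}e^{-cn/4}\|X\|_V .
\end{equation}
The limit $\Phi^z_tX=\lim_ne^{t\cL_n}X$ therefore exists and extends to a completely positive map on the trace class. It satisfies \eqref{eq:drift} by lower semicontinuity and density.

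The continuity of $\cL$ on bounded subsets of $\cT_V$ allows us to pass to the limit in the integral equation. We obtain $\Phi_t^zX=X+\int_0^t\cL\Phi^z_sX\,ds$, first for $X=\Pi_nX\Pi_n$ and then for all $X\in\cT_V$. Thus $\Phi^z_tX$ is a trajectory and the trace is preserved. The semigroup property follows from the uniqueness statement in Lemma \ref{lem:level}, whose proof is independent of this one. Finally, Duhamel's formula for the truncations gives
\[
\|\Phi^z_tX-\Phi^{z'}_tX\|_1\le t\,e^{cE}\|X\|_V\sup_{\|Y\|_V\le1}\|(\cL_z-\cL_{z'})Y\|_1,
\]
and the supremum tends to zero as $z'\to z$.
\end{proof}

Each input is held for a time $\Delta\tau>0$, so the state equation is
\begin{equation}\label{eq:state}
\rho_k=T_{z_k}\rho_{k-1},\qquad T_z:=\Phi^z_{\Delta\tau},\qquad k\in\mathbb Z .
\end{equation}

\medskip
\noindent{\it The echo state property.} In infinite dimensions, one has to exclude solutions that come in from infinite energy. Even the undriven lossy mode has the coherent-state solutions $|\beta e^{-\gamma k\Delta\tau/2}\rangle$ for all $\beta\in\mathbb C$. We say that the reservoir has the ESP if, for each ${\bf z}\in\cZ^{\mathbb Z}$, there is exactly one sequence of states that solves \eqref{eq:state} and has $\sup_k\tr(N\rho_k)<\infty$. The map $U$ that sends ${\bf z}$ to this sequence is the {\it filter}.

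\medskip
\noindent{\it The fading memory property.} The reservoir has the FMP if ${\bf z}\mapsto U({\bf z})_0$ depends only on the inputs $z_k$ with $k\le0$ and is continuous from the product topology to the trace norm. As $\cZ$ is compact, this is equivalent to continuity for any weighted norm on input histories \cite{grigoryeva}.

\section{Results}\label{sec:results}

The following inequality is the main result of the paper.

\begin{theorem}\label{th:main}
There is a constant $C$, depending only on $c$, $M$, and $p$, with the following property. Let $X_t$ be a traceless trajectory on $[0,t_1]$ with loss rate $\gamma$ and cooling bound $(g,p)$, and let $h\ge1$. If
\begin{equation}\label{eq:time}
\gamma t_1\ge\exp\!\left(C\,h\ln(2g\,h^{M+p-1})\right),
\end{equation}
then
\begin{equation}\label{eq:main}
\|X_{t_1}\|_1\le e^{-h}\sup_{0\le t\le t_1}\|X_t\|_V .
\end{equation}
\end{theorem}

For example, let two states evolve under the same dynamics with $\tr(V\rho_t),\tr(V\sigma_t)\le e^{cE}$, and let $0<\epsilon\le1/2$. The choice $h=cE+\ln(2/\epsilon)$ gives $\|\rho_{t_1}-\sigma_{t_1}\|_1\le\epsilon$. When $M=1$ and $p=0$, the logarithm in \eqref{eq:time} does not depend on $h$.

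The proof has two parts. If $X_t$ survives for a long time, then at some instant its positive and negative spectral subspaces are almost invariant under the annihilation operators. On the other hand, two orthogonal subspaces whose vectors have exponential tails cannot both be almost invariant. Below, $C_1,C_2,C_3\ge1$ depend only on $c$, $M$, and $p$.

\subsection{Level sets of the difference of two states}

\begin{lemma}\label{lem:spectral}
Let $\|X\|_V\le1$, $u\ge1$, and $\nu=2u/c$. Let $P$ be a spectral projection of $X$ onto eigenvalues of modulus larger than $e^{-u}$. Every unit vector $v$ in the range of $P$ satisfies
\begin{equation}\label{eq:moments}
\|V^{1/2}v\|\le e^u,\qquad\langle v,Nv\rangle\le\nu,\qquad\|N^sv\|\le\sqrt2\,\nu^s\quad(0\le s\le u).
\end{equation}
Moreover, $\tr(P(N+1)^p)\le C_1u^{M+p}$, and the positive part $X_+$ of $X$ satisfies $\|X_+\|\ge(\tr X_+)^2/C_1$.
\end{lemma}

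\begin{proof}
We have $\|V^{1/2}X\|\le1$ and $v=Xw$ with $\|w\|\le e^u$. This gives the first bound, and Jensen's inequality gives the second. For $s\le u$ and $x\ge\nu$, we have $(x/\nu)^{2s}\le e^{2s(x-\nu)/\nu}\le e^{c(x-\nu)}$. Hence $N^{2s}\le\nu^{2s}(1+e^{-2u}V)$, which gives the third.

By the second bound, $\Pi_{\lfloor\nu\rfloor}$ is injective on the range of $P$, so $\operatorname{rank}P\le(\nu+1)^M$. Together with the third bound, applied with $u+p$ in place of $u$, this yields the estimate on $\tr(P(N+1)^p)$. The rank bound also shows that the number of eigenvalues above $\theta\in(0,1]$ is at most a constant times $\theta^{-1/2}$. The integral of this number over $0<\theta<\|X_+\|$ is $\tr X_+$, which proves the last claim.
\end{proof}

For $\theta>0$, let $e_j$ be orthonormal eigenvectors of $X$ for the eigenvalues $\lambda_j>\theta$, and let $P$ be the projection onto their span. Define
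\begin{equation}
f_\theta(X)=\sum_j(\lambda_j-\theta),\qquad
\Lambda_\theta(X)=\sum_{l=1}^M\sum_j(\lambda_j-\theta)\,\|(I-P)a_le_j\|^2 .
\end{equation}
The quantity $\Lambda_\theta$ measures how much the loss of a photon leaks out of the range of $P$.

\begin{lemma}\label{lem:level}
Let $X_t$ be a trajectory with $\|X_t\|_V\le1$, and let $\theta\ge e^{-u}$ with $u\ge1$. Then $t\mapsto f_\theta(X_t)$ is Lipschitz and, for almost every $t$,
\begin{equation}\label{eq:level}
\frac1\gamma\frac{d}{dt}f_\theta(X_t)\le-\Lambda_\theta(X_t)+C_1\,g\,\theta\,u^{M+p}.
\end{equation}
Consequently, $\|X_t\|_1$ is nonincreasing along any trajectory, and a trajectory of a given dynamics is determined by its initial value.
\end{lemma}

\begin{proof}
The number $f_\theta(X)$ is the maximum of $\tr(Q(X-\theta))$ over the finite-rank projections $Q$. It is therefore Lipschitz in trace norm and unitarily invariant, so $f_\theta(X_t)$ is Lipschitz, also across the junctions. Let $t$ be a point of differentiability inside one of the intervals, and let $P$, $e_j$, $\lambda_j$ refer to $X=X_t$. The function $s\mapsto f_\theta(X_s)-\tr(P(X_s-\theta))$ has a minimum at $s=t$. The derivative in \eqref{eq:level} hence equals $\tr(P\cL_tX)$.

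The vectors $e_j$ lie in $\mathcal H_{\exp}$ by Lemma \ref{lem:spectral}. The Hamiltonian does not contribute, since $\langle e_j,[H,X]e_j\rangle=0$. For a jump operator $L$, the inequality $X\le\theta+(X-\theta)_+$ gives
\begin{align*}
\tr(P\,\mathcal D[L]X)&=\sum_j\langle L^\dagger e_j,XL^\dagger e_j\rangle-\sum_j\lambda_j\|Le_j\|^2\\
&\le\theta\sum_j\|L^\dagger e_j\|^2+\sum_j(\lambda_j-\theta)\|PLe_j\|^2-\sum_j\lambda_j\|Le_j\|^2\\
&=\theta\tr(P[L,L^\dagger])-\sum_j(\lambda_j-\theta)\|(I-P)Le_j\|^2 .
\end{align*}
We add these inequalities over all the jump operators and discard the last sum for the additional ones. Then \eqref{eq:cooling} and Lemma \ref{lem:spectral} give \eqref{eq:level}.

Integrating \eqref{eq:level} with $\theta=e^{-u}$ and letting $u\to\infty$ shows that $\tr(X_t)_+$ is nonincreasing. The same applies to $-X_t$. The last claims follow by linearity.
\end{proof}

\subsection{Almost invariant subspaces and proof of the forgetting bound}

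The next lemma shows that annihilation operators create an overlap between any two vectors with exponential tails.

\begin{lemma}\label{lem:overlap}
Let $\psi,\varphi$ be unit vectors with $\|V^{1/2}\psi\|,\|V^{1/2}\varphi\|\le e^{u_0}$, where $u_0\ge1$. There are a mode operator $b$ and a number $R\ge0$, with $R^2\le C_2u_0$, such that
\begin{equation}\label{eq:overlap}
|\langle e^{Rb}\psi,e^{-Rb}\varphi\rangle|\ge e^{-C_2u_0},\qquad
\sum_{k\ge0}\frac{(2R)^k}{k!}\|b^kv\|\le e^{C_2u_0}\quad(v=\psi,\varphi).
\end{equation}
\end{lemma}

\begin{proof}
Let $D(\xi)=\exp\sum_l(\xi_la_l^\dagger-\bar\xi_la_l)$, $\xi\in\mathbb C^M$. Moyal's identity \cite{folland} states that
\[
\pi^{-M}\int_{\mathbb C^M}|\langle v,D(\xi)w\rangle|^2\,d\xi=\|v\|^2\|w\|^2\qquad\text{for all }v,w\in\mathcal H .
\]
With $\chi(\xi)=\langle\psi,D(\xi)\varphi\rangle$, the function $\pi^{-M}|\chi|^2$ is thus a probability density. The relation $[a_l,D(\xi)]=\xi_lD(\xi)$ gives $\xi_l\chi(\xi)=\langle a_l^\dagger\psi,D(\xi)\varphi\rangle-\langle\psi,D(\xi)a_l\varphi\rangle$. By Moyal's identity and Jensen's inequality, the mean of $|\xi|^2$ is at most
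\[
\sum_l\left(\|a_l^\dagger\psi\|+\|a_l\varphi\|\right)^2\le2(M+4u_0/c)=:R_0^2/2 .
\]
The ball of radius $R_0$ has probability at least $1/2$, and its volume is $\pi^MR_0^{2M}/M!\le\pi^Me^{R_0^2}$. It therefore contains a point $\xi$ with $|\chi(\xi)|^2\ge e^{-R_0^2}/2$. Write $\sum_l\bar\xi_la_l=Rb$, with $R=|\xi|$ and $b$ a mode operator.

By \eqref{eq:mode} and $N^k\le k!\,c^{-k}V$, we have $\|b^kv\|\le\sqrt{k!}\,c^{-k/2}\|V^{1/2}v\|$. The Cauchy--Schwarz inequality gives $\sum_kx^k/\sqrt{k!}\le\sqrt2\,e^{x^2}$. The series in \eqref{eq:overlap} is hence at most $\sqrt2\,e^{4R^2/c}\|V^{1/2}v\|$. In particular, the operators $e^{\pm Rb}V^{-1/2}$ are bounded. The normal-ordering formula
\[
\chi(\xi)=e^{-R^2/2}\langle e^{Rb}\psi,e^{-Rb}\varphi\rangle
\]
then extends from vectors with finitely many photons to $\psi$ and $\varphi$. All the claims follow for $C_2$ large enough.
\end{proof}

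We now show that powers of $b$ escape very slowly from a chain of subspaces with small leaks.

\begin{lemma}\label{lem:chain}
Let $b$ be a mode operator, $m\ge1$ an integer, $A>0$, and $q\ge3$. Let $P_0\le\dots\le P_{4m}=P$ be finite-rank projections with ranges in $\mathcal H_{\exp}$ such that
\[
\|bP\|\le A,\qquad\|N^sP\|\le\sqrt2A^{2s}\ \ (0\le s\le m),\qquad\|(I-P_j)bP_i\|\le Aq^{-2(j-i)}\ \ (i\le j).
\]
Then every unit vector $\psi$ in the range of $P_0$ satisfies
\[
\|(I-P)b^k\psi\|\le2mA^kq^{-m}\qquad(0\le k\le m).
\]
\end{lemma}

\begin{proof}
Put $S_0=P_0$, $S_j=P_j-P_{j-1}$ for $1\le j\le4m$, and $S_{4m+1}=I-P$. Consider the norm $|v|=\sum_jq^j\|S_jv\|$. For $i\le4m$, the norm of $S_jbS_i$ is at most $A$ if $j\le i$, and at most $Aq^{-2(j-i-1)}$ if $j>i$. Summing two geometric series gives
\[
|bv|\le(2+2q)A|v|\le q^2A|v|\qquad\text{whenever }v=Pv .
\]
Define $v_l=(Pb)^l\psi$ and $w_l=(I-P)bv_{l-1}=bv_{l-1}-v_l$. By induction,
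\begin{equation}\label{eq:expansion}
b^k\psi=v_k+\sum_{l=1}^kb^{k-l}w_l .
\end{equation}
We have $\|v_l\|\le A^l$. Since $|\psi|=1$, we also have $q^{4m+1}\|w_l\|\le|bv_{l-1}|\le(q^2A)^l$, so $\|w_l\|\le A^lq^{-2m}$ for $l\le m$. For $s=k-l\le m-1$, the second bound in \eqref{eq:mode} gives
\[
\|N^sw_l\|\le\|N^{s+1/2}v_{l-1}\|+\|N^sv_l\|\le4A^{2s+l}.
\]
The first bound in \eqref{eq:mode} then gives $\|b^sw_l\|^2\le\|w_l\|\,\|N^sw_l\|\le4A^{2k}q^{-2m}$. The claim follows from \eqref{eq:expansion}, because $(I-P)v_k=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
By rescaling, assume that $\gamma=1$ and $\sup_t\|X_t\|_V=1$. Suppose that $\|X_{t_1}\|_1>e^{-h}$. By Lemma \ref{lem:level}, the same inequality holds at all earlier times. As $X_t$ is traceless, its positive and negative parts both have trace larger than $e^{-h}/2$. Set $u_0=2h+\ln(4C_1)$. By Lemma \ref{lem:spectral}, every $X_t$ has an eigenvalue above $e^{-u_0}$ and another one below $-e^{-u_0}$.

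\smallskip
\noindent{\it Step 1: parameters.} Define
\[
m=\lceil7C_2u_0\rceil,\quad K=(C_3\,g\,h^{M+p-1})^4,\quad q=K^{1/8},\quad u=u_0+(8m+1)\ln K,\quad A=\sqrt{2u/c}.
\]
For $C_3\ge2$ we have $m\le u\le10m\ln K$. We choose $C_3$ so large that
\begin{equation}\label{eq:K}
6c\,C_1g\,u^{M+p-1}\le K^{1/2},\qquad q\ge8e\left(1+\sqrt{20c^{-1}\ln K}\right).
\end{equation}
This can be done independently of $g$ and $h$. Indeed, $m$ is at most a constant times $h$, so for large $C_3$ both $6cC_1g(10m)^{M+p-1}$ and $(\ln K)^{M+p-1}$ are at most $K^{1/4}$. The second condition holds for all large $K$.

With these choices, $u\le Ch\ln(2gh^{M+p-1})$ for some $C=C(c,M,p)$. It suffices to derive a contradiction from $t_1\ge e^u$.

\smallskip
\noindent{\it Step 2: an instant with small leaks.} Let $\Theta$ be the set of the $8m+2$ thresholds $e^{-u_0}K^{-i}$, $0\le i\le8m+1$. All of them are at least $e^{-u}$. The function
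\[
G(t)=\sum_{\theta\in\Theta}\frac{f_\theta(X_t)+f_\theta(-X_t)}{\theta}
\]
is Lipschitz and nonnegative, and $G(0)\le|\Theta|e^u\le|\Theta|t_1$. Hence $-G'(t)\le|\Theta|$ on a set of positive measure. By Lemma \ref{lem:level}, there is a time $t$ at which $X=X_t$ satisfies
\[
\frac1{|\Theta|}\sum_{\theta\in\Theta}\frac{\Lambda_\theta(X)+\Lambda_\theta(-X)}{\theta}\le1+2C_1gu^{M+p}\le3C_1gu^{M+p}.
\]
At least half of the terms are at most $6C_1gu^{M+p}$. Choose $4m+1$ such thresholds $\theta_0>\dots>\theta_{4m}$. Let $P_i$ be the spectral projection of $X$ onto the eigenvalues above $\theta_i$, and $Q_i$ the one onto the eigenvalues below $-\theta_i$.

Let $b$ be any mode operator and let $i<j$. The definition of $\Lambda_{\theta_j}$ and the Cauchy--Schwarz inequality give
\[
(\theta_i-\theta_j)\|(I-P_j)bP_i\|^2\le(\theta_i-\theta_j)\sum_l\|(I-P_j)a_lP_i\|_2^2\le\Lambda_{\theta_j}(X)\le6C_1gu^{M+p}\theta_j .
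\]
Since $\theta_j/(\theta_i-\theta_j)\le2K^{-(j-i)}$, the first condition in \eqref{eq:K} yields
\[
\|(I-P_j)bP_i\|^2\le A^2K^{1/2}K^{-(j-i)}\le A^2q^{-4(j-i)} .
\]
The other hypotheses of Lemma \ref{lem:chain}, including the case $i=j$, follow from \eqref{eq:moments} with $\nu=A^2$. That lemma thus applies to the chain $(P_i)$, and in the same way to $(Q_i)$.

\smallskip
\noindent{\it Step 3: contradiction.} Let $\psi$ and $\varphi$ be unit eigenvectors of $X$ with eigenvalues above $e^{-u_0}$ and below $-e^{-u_0}$. They lie in the ranges of $P_0$ and $Q_0$, and they satisfy the hypothesis of Lemma \ref{lem:overlap} by \eqref{eq:moments}. Take $b$ and $R$ from that lemma, and put $x=e^{Rb}\psi$, $y=e^{-Rb}\varphi$, $P=P_{4m}$, and $Q=Q_{4m}$.

We split the exponential series at $k=m$. Lemma \ref{lem:chain} bounds the first part, and \eqref{eq:overlap} bounds the rest:
\[
\|(I-P)x\|\le2mq^{-m}\sum_{k\le m}\frac{(RA)^k}{k!}+2^{-m}e^{C_2u_0}.
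\]
With $\eta=1+RA/m$, the sum is at most $\eta^me^{RA/\eta}\le(e\eta)^m$. The bounds $R^2\le m$ and $A^2\le20c^{-1}m\ln K$, together with the second condition in \eqref{eq:K}, give $e\eta\le q/8$. The first term is then at most $2m\,8^{-m}\le2^{-m}$. The same argument applies to $y$, so
\[
\|(I-P)x\|,\ \|(I-Q)y\|\le2^{1-m}e^{C_2u_0}.
\]
Finally, $PQ=0$, and $\|x\|,\|y\|\le e^{C_2u_0}$ by \eqref{eq:overlap}. Therefore
\[
|\langle x,y\rangle|\le\|(I-P)x\|\,\|y\|+\|x\|\,\|(I-Q)y\|\le2^{2-m}e^{2C_2u_0}<e^{-C_2u_0},
\]
where the last step uses $m\ge7C_2u_0$. This contradicts \eqref{eq:overlap}.
\end{proof}

\subsection{The echo state and fading memory properties}

A lossy mode is not a strict contraction for the trace norm, since the coherent states $|{\pm\beta}\rangle$ remain almost orthogonal after any fixed time if $\beta$ is large. The contraction criterion of \cite{mpo} does hold in a weighted norm.

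\begin{theorem}\label{th:esp}
Consider a stable lossy bosonic reservoir with constants $\mu$ and $E$. Let $C$ be the constant in Theorem \ref{th:main}, and set
\begin{equation}\label{eq:tstar}
h=2cE+3,\qquad t_*=\frac1\gamma\exp\!\left(Ch\ln(2gh^{M+p-1})\right)+\frac{2h}\mu .
\end{equation}
\begin{enumerate}
\item[(i)] For all traceless $X\in\cT_V$ and all inputs,
\begin{equation}\label{eq:decay}
\|T_{z_k}\cdots T_{z_1}X\|_V\le2e^{cE}\,2^{-k\Delta\tau/t_*}\|X\|_V .
\end{equation}
On traceless operators there is a norm equivalent to $\|\cdot\|_V$ in which every $T_z$ contracts by the factor $2^{-\Delta\tau/t_*}$.
\item[(ii)] The reservoir has the ESP and the FMP. From any initial state, the trace distance to the filter $U({\bf z})$ tends to zero.
\item[(iii)] Each $T_z$ has exactly one fixed state. The filter is constant if and only if this state does not depend on $z$.
\end{enumerate}
\end{theorem}

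\begin{proof}
(i) Put $\kappa=e^{cE}$. Let $\Phi$ be the evolution over a time interval of length $t$ under a piecewise constant input, and let $\lambda=e^{-\mu t}$. Inequality \eqref{eq:drift} is preserved under composition, so it holds for $\Phi$. The operator $\lambda V+(1-\lambda)\kappa$ is bounded above by both $\kappa V$ and $(\sqrt\lambda V^{1/2}+\sqrt\kappa)^2$. Using \eqref{eq:weight} and $\|V^{1/2}X\|_1\le\|X\|_V$, we obtain
\begin{equation}\label{eq:two}
\|\Phi X\|_V\le\kappa\|X\|_V,\qquad\|\Phi X\|_V\le3\sqrt{\lambda\kappa}\,\|X\|_V+\kappa\|X\|_1 .
\end{equation}
Let $X_t$ be the evolution of a traceless $X$, and let $t_1$ be the first summand of $t_*$. The first bound in \eqref{eq:two} and Theorem \ref{th:main} give $\|X_{t_1}\|_V\le\kappa\|X\|_V$ and $\|X_{t_1}\|_1\le e^{-h}\kappa\|X\|_V$. We apply the second bound in \eqref{eq:two} over the remaining time $2h/\mu$. As $e^{-h}=e^{-3}\kappa^{-2}$,
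\[
\|X_{t_*}\|_V\le(3\kappa^{3/2}+\kappa^2)e^{-h}\|X\|_V\le4e^{-3}\|X\|_V\le\tfrac12\|X\|_V .
\]
Iterating this estimate, and using \eqref{eq:two} on the last incomplete interval, proves \eqref{eq:decay}. The required norm is the supremum of $2^{k\Delta\tau/t_*}\|T_{z_k}\cdots T_{z_1}X\|_V$ over all $k\ge0$ and all inputs.

(ii) Let $\omega$ be the vacuum state and set $U_j({\bf z})_k=T_{z_k}\cdots T_{z_{k-j}}\omega$. These states have $\|\cdot\|_V\le\kappa$. By \eqref{eq:decay}, they form a Cauchy sequence in $\cT_V$ as $j\to\infty$, uniformly in ${\bf z}$ and $k$. The limit $U({\bf z})$ solves \eqref{eq:state} and satisfies $\tr(VU({\bf z})_k)\le\kappa$. By Proposition \ref{prop:existence}, $U_j({\bf z})_0$ is a trace-norm continuous function of finitely many present and past inputs. Its uniform limit is therefore continuous for the product topology.

Any state $\rho$ is within trace distance $\epsilon$ of a state supported in the range of some $\Pi_n$. Channels do not increase the trace distance, so \eqref{eq:decay} shows that the evolution of $\rho$ approaches $U({\bf z})$. If $\tr(N\rho)\le B$, then $n$ can be chosen in terms of $\epsilon$ and $B$ only. The convergence is thus uniform over these states and over the inputs. Starting from the remote past, we conclude that $U({\bf z})$ is the only solution of bounded mean photon number.

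(iii) For a constant input $z$, the construction above gives a constant sequence, that is, a fixed state of $T_z$. It attracts all states, so it is the only one. If it is common to all the $T_z$, it solves \eqref{eq:state} for every input and equals the filter. Conversely, the value of a constant filter is fixed by every $T_z$.
\end{proof}

Part (iii) extends the characterization of trivial filters in \cite{mpo}, whose argument we have followed. We now verify stability for the usual nonlinear reservoirs.

\begin{corollary}\label{cor:kerr}
Consider a lossy bosonic reservoir with Hamiltonian
\begin{equation}\label{eq:network}
H(z)=H_0(z)+\sum_l\left(F_l(z)a_l^\dagger+\overline{F_l(z)}\,a_l\right),\qquad[H_0(z),N]=0,\qquad\sum_l|F_l(z)|^2\le F^2,
\end{equation}
whose additional jump operators, if any, are Hermitian and commute with $N$. Put $\bar n=4F^2/\gamma^2$. For every $c>0$, the reservoir is stable with $E=e^c\bar n$ and $\mu=\gamma(1-e^{-c})/(2c)$. It hence has the ESP and the FMP. For $c=1$,
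\begin{equation}\label{eq:kerr}
\gamma t_*\le e^{C'(1+\bar n)}\quad\text{if }M=1,\qquad
\gamma t_*\le e^{C'(1+\bar n)\ln(2+\bar n)}\quad\text{if }M\ge2,
\end{equation}
where $C'$ depends only on $M$.
\end{corollary}

\begin{proof}
It is enough to check \eqref{eq:stable} for a pure state $\rho=|v\rangle\langle v|$. Let $w=V^{1/2}v$ and $\alpha=\gamma(1-e^{-c})/2$. Neither $H_0$ nor the additional jump operators contribute to $\tr(V\cL_z\rho)$. Since $a_l^\dagger Va_l=e^{-c}a_l^\dagger a_lV$, the losses contribute $-2\alpha\langle w,Nw\rangle$. The identity $V^{-1/2}[a_l^\dagger,V]V^{-1/2}=-2\sinh(c/2)a_l^\dagger$ shows that the drive contributes at most
\[
4\sinh(c/2)F\,\|w\|\,\|N^{1/2}w\|\le\alpha\langle w,Nw\rangle+\alpha E\|w\|^2,
\]
because $4\sinh^2(c/2)F^2/\alpha^2=E$. Thus $\tr(V\cL_z\rho)\le\alpha\langle v,(E-N)Vv\rangle$. Convexity of the exponential gives $c(E-N)V\le e^{cE}-V$, which proves \eqref{eq:stable} with $\mu=\alpha/c$. The cooling bound holds with $(g,p)=(M,0)$, so \eqref{eq:kerr} follows from \eqref{eq:tstar}.
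\end{proof}

The term $H_0$ may contain input-dependent detunings, hopping, and Kerr and cross-Kerr interactions of any sign and size. For a constant input, the corollary gives a unique steady state and a lower bound on the relaxation rate that is independent of all these parameters.

\begin{remark}\normalfont
The same computation proves stability whenever the contribution of the terms that create photons is dominated by that of the losses. Unequal loss rates $\gamma_l\ge\gamma$ only help. Thermal jump operators $\sqrt{\gamma_\uparrow}\,a_l^\dagger$ contribute $\gamma_\uparrow(e^c-1)\langle w,(N+M)w\rangle$, so they are allowed if $\gamma_\uparrow e^c<\gamma$. Two-photon loss $\sqrt{\gamma_2}\,a_l^2$ on every mode contributes at most $-\gamma_2(1-e^{-2c})\langle w,(N^2/M-N)w\rangle$. For fixed $\gamma_2>0$, one may therefore add to \eqref{eq:network} any Hamiltonian of degree at most three, in particular a parametric drive of any strength.
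\end{remark}

\subsection{The longest memory of a lossy oscillator}

Suppose that loss is the only dissipation. Let $t_{\max}(E)$ be the supremum of the times $t_1$ for which some dynamics has two trajectories of states with
\[
\tr(V\rho_t),\ \tr(V\sigma_t)\le e^{cE}\quad(0\le t\le t_1),\qquad\|\rho_{t_1}-\sigma_{t_1}\|_1\ge1 .
\]
The last condition says that a measurement at time $t_1$ recovers the stored bit with probability at least $3/4$.

\begin{theorem}\label{th:sharp}
There are $c_1,c_2>0$, depending only on $c$ and $M$, such that for all large $E$,
\[
e^{c_1E}\le\gamma t_{\max}(E)\le e^{c_2E}\quad\text{if }M=1,\qquad
e^{c_1E}\le\gamma t_{\max}(E)\le e^{c_2E\ln E}\quad\text{if }M\ge2 .
\]
The lower bounds are attained with a constant Hamiltonian of the form \eqref{eq:network}.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem \ref{th:main} with $(g,p)=(M,0)$ and $h=cE+1$.

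For the lower bounds, we use one mode and leave the others in the vacuum. Let $\beta=\sqrt{e^{-c}E}\ge1$ and
\[
H=\Omega|0\rangle\langle0|+iF(a^\dagger-a),\qquad F=\gamma\beta/2,\qquad\Omega=\gamma e^{\beta^2/4}.
\]
Let $\rho_0$ be the coherent state $|\beta\rangle\langle\beta|$. Let $\sigma_0$ be the projection onto the unit vector $\psi$ proportional to $|0\rangle+i(F/\Omega)|1\rangle$. We have $\tr(V\rho_0)=\exp((e^c-1)\beta^2)\le e^{cE}$ and $\tr(V\sigma_0)\le e^c\le e^{cE}$. Here $\bar n=\beta^2$, so Corollary \ref{cor:kerr} and \eqref{eq:drift} show that both bounds persist for all times.

The state $\rho_0$ is stationary when $\Omega=0$. Therefore $\|\cL\rho_0\|_1\le2\Omega|\langle0|\beta\rangle|=2\gamma e^{-\beta^2/4}$. A direct computation gives $\|(H-\Omega)\psi\|\le\sqrt3F^2/\Omega$ and $\|a\psi\|,\|N\psi\|\le F/\Omega\le1$. Hence
\[
\|\cL\sigma_0\|_1\le\frac{4F^2+2\gamma F}{\Omega}\le2\gamma\beta^2e^{-\beta^2/4}.
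\]
For a semigroup of channels, $\|\Phi_t\rho-\rho\|_1\le t\|\cL\rho\|_1$. Up to the time $e^{\beta^2/5}/\gamma$, both states thus move by an amount that tends to zero as $\beta\to\infty$, while $\|\rho_0-\sigma_0\|_1\to2$. The claim follows with $c_1=e^{-c}/5$.
\end{proof}

The same example shows that the one-mode bound in \eqref{eq:kerr} cannot be improved beyond the value of $C'$.

\section{Discussion}\label{sec:discussion}

Corollary \ref{cor:kerr} and Theorem \ref{th:sharp} describe what becomes of classical bistability. A driven lossy oscillator of the form \eqref{eq:network} has the ESP for all parameter values, but its washout time can be exponential in the photon number. A simulation in which two initial states fail to merge is then observing a long transient.

The proof also gives a second role to unitality. In finite dimensions, a contractive reservoir must be non-unital in order to respond to its input \cite{mpo}. In Lemma \ref{lem:level}, the non-unital part $\cL(I)$ is the only term that can compensate for the leak caused by loss. Its size enters the exponent in \eqref{eq:time} only logarithmically. For instance, a cat qubit with jump operator $\sqrt{\gamma_2}(a^2-\beta^2)$ has $p=1$ and $g=1+4\gamma_2/\gamma$. As long as the tails are exponential beyond $E\ge2$, no tame Hamiltonian can extend the lifetime of its bit past $\exp(O(E\ln(gE)))/\gamma$.

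Bosonic reservoirs are usually simulated with a photon cutoff, and our results justify this practice for arbitrarily long inputs. For the networks in Corollary \ref{cor:kerr}, the truncated generator $\cL_n$ preserves the trace and defines a finite-dimensional QRC system. Every bi-infinite solution $\rho^{(n)}$ of that system satisfies $\tr(V\rho^{(n)}_k)\le e^{cE}$, by \eqref{eq:drift} for $\cL_n$. Start the exact dynamics from $\rho^{(n)}_{k-j}$. Applying \eqref{eq:duhamel} at each of the next $j$ steps, and then \eqref{eq:decay}, gives
\[
\|\rho^{(n)}_k-U({\bf z})_k\|_1\le C''\left(j\,e^{-cn/4}+2^{-j\Delta\tau/t_*}\right),
\]
with $C''$ independent of $j$, $k$, $n$, and ${\bf z}$. The choice $j=n$ shows that the truncation error decays exponentially in $n$, uniformly in time and in the input.

The results have several limits. We assume that every mode is lossy, and we have not tracked how the constants depend on $M$. We do not know whether the logarithm in Theorem \ref{th:sharp} is needed for $M\ge2$. We have not proved stability for parametric oscillators that are pumped above threshold and confined only by a Kerr term, although Theorem \ref{th:main} applies to any of their trajectories with exponential tails. Finally, our method does not work with polynomial moments alone. Smooth wave functions $\psi,\varphi$ with compact supports in opposite half-lines have finite moments of all orders, and yet $a^k\psi\perp a^l\varphi$ for all $k$ and $l$.

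\section{Conclusions}\label{sec:conclusions}

We have proved a forgetting bound, independent of the Hamiltonian, for finitely many lossy modes with exponential photon-number tails and polynomially bounded cooling. It reduces the ESP and the FMP of such reservoirs to a Lyapunov inequality for the photon number, which we verified for coherently driven Kerr and Bose--Hubbard networks. For one mode with loss as the only dissipation, it identifies the longest possible memory time as $e^{\Theta(E)}/\gamma$.

Natural next steps are to find the optimal constant in this exponent, the correct dependence on the number of modes, and the weakest tail condition under which loss still enforces forgetting.

\end{document}
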